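\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dist}{{\mathsf{d}}}
\newcommand{\XX}{{\mathsf{X}}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EVI}{\mathrm{EVI}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\Kin}{\mathcal{K}}
\newcommand{\Pot}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Instability of a class of action functionals]{Instability of a class of action functionals\\ under geodesic convexity}
\author{Claude}
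\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the actions $\int|\dot\gamma|^2+|\partial f^h|^2(\gamma)$ need not $\Gamma$--converge to the action induced by $f$ when the functions $f^h$ are equi-Lipschitz, are convex along every geodesic and converge uniformly to $f$. The space can be geodesic and $(1+\epsilon)$--bi-Lipschitz to a convex cone of $\RR^3$, and the convexity hypothesis of Ambrosio and Brena can hold with the constant $1-\epsilon$ in place of $1$. We also measure the loss. For $\Gamma$--converging, lower semicontinuous, geodesically $\lambda$--convex functions on proper spaces, with bounded slopes at the endpoints, the $\Gamma$--$\limsup$ inequality holds once speed and slope are multiplied by factors $A,B\ge1$ with $(A-1)(B-1)\ge2$. It fails in general if $A\le B$ and $(A-1)(B-1)\le1/16$.
\end{abstract}
\maketitle

\section*{Introduction}
This note is about the amount of convexity that is needed for the functionals
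$$
\Theta^f_{x_0,x_1}(\gamma)\defeq\int_0^1|\dot\gamma|^2(t)+|\partial f|^2(\gamma(t))\dd t,\qquad\gamma(0)=x_0,\ \gamma(1)=x_1,
$$
defined on the curves of a metric space $(\XX,\dist)$, to depend continuously on $f$ in the sense of $\Gamma$--convergence.

Ambrosio, Baradat and Brenier \cite{ABB} proved this continuity in Hilbert spaces, for Mosco converging $\lambda$--convex functions $f^h$ with bounded slopes at the endpoints, and asked about non-Hilbertian spaces. Ambrosio and Brena \cite{AB} extended it to Hadamard spaces and to proper geodesic spaces. In the second case they require \cite[Assumption 4.0.1]{AGS}: for every $y$, the function $f^h+\dist(\,\cdot\,,y)^2/(2\tau)$ has to be $(\lambda+\tau^{-1})$--convex along suitable curves. The case $f^h=\epsilon_hf$ had been treated in \cite{MTV}, for $f$ generating an $\EVI_\lambda$ gradient flow. All these proofs push a curve through a resolvent or a flow that is almost a contraction. Such flows exist in more spaces than those covered by that assumption \cite{Las}, but contraction can fail already in normed spaces \cite{OS,Ohta}. The statement, on the other hand, involves no flow, and its $\Gamma$--$\liminf$ half holds under geodesic convexity alone. One may thus suspect that the stronger hypothesis is only needed by the method.

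We show that this is not so. In Theorem \ref{main} we find a geodesic distance on a wedge of $\RR^3$, as close as we wish to a Euclidean one, and equi-Lipschitz functions $f^h\to f$, converging uniformly and convex along \emph{every} geodesic, for which $\Gamma$--convergence fails with fixed endpoints. Even the minimal actions do not converge to the minimal action of $f$. The example satisfies all the hypotheses of \cite[Theorem 17]{AB}, except that $\lambda+\tau^{-1}$ is replaced by $\lambda+(1-\epsilon)\tau^{-1}$. Hence the constant in front of $\tau^{-1}$ in that theorem is optimal. The failure carries over to the Wasserstein space built on the wedge (Proposition \ref{wass}).

We then ask how much can be lost, on proper spaces, under geodesic $\lambda$--convexity and the slope bound at the endpoints. Theorem \ref{upper} shows that the $\Gamma$--$\limsup$ is at most
$$
\int_0^1A^2|\dot\gamma|^2(t)+B^2|\partial f|^2(\gamma(t))\dd t\qquad\text{whenever }A,B\ge1,\ (A-1)(B-1)\ge2.
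$$
By Theorem \ref{lower}, this bound is false in general if $A\le B$ and $(A-1)(B-1)\le1/16$. Thus the price of recovering the speed up to a factor $1+\theta$, with $\theta$ small, is a factor exactly of order $\theta^{-1}$ on the slope. Moreover, the $\Gamma$--$\limsup$ is at most a universal multiple of $\Theta^f_{x_0,x_1}$, and the best multiple lies between $1+1/\sqrt2$ and $3+2\sqrt2$. We do not find the exact constants, nor the optimal trade-off when $A>B$, although we prove that $B=1$ is never allowed.

Let us describe the arguments. In Section \ref{sect:upper} no contraction is available, so we sample the curve at finitely many points and join consecutive points by new curves. These are obtained by alternating a proximal step with a geodesic step into a ball that shrinks onto the final point, in the spirit of Moreau's catching-up scheme \cite{Mor}. Convexity limits the energy gained in the geodesic steps, and hence the energy that the proximal steps can dissipate.

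In Section \ref{sect:wedge} we take a wedge in a normed space, with $f$ linear, and we make the motion parallel to the edge cheaper on one face. This is a variant of the highway metrics of computational geometry, see e.g.\ \cite{Ahn}. The slope of $f$ is large on the fast face and small on the other one. Only the edge has both advantages, and a uniformly small perturbation of $f$ makes it steep. The point is to choose the norm in such a way that $f$ remains affine along the geodesics that make a detour through the fast face. Two choices of the norm, made in Section \ref{sect:ex}, give our examples. We remark that the obstruction differs from the one found by Muratori and Savar\'e \cite[Section 4.4]{MS} for the convergence of $\EVI_\lambda$ flows, where the $\Gamma$--$\limsup$ inequality for the slopes fails. Here the slopes do $\Gamma$--converge, but the points that recover them cannot be joined efficiently.

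\section{Preliminaries}
Let $(\XX,\dist)$ be a metric space, let $f:\XX\to\RR\cup\{+\infty\}$ and set $D(f)\defeq\{f<+\infty\}$. The function is proper if $D(f)\neq\emptyset$, and the space is proper if its closed balls are compact. The slope of $f$ is
$$
|\partial f|(x)\defeq\limsup_{y\to x}\frac{(f(x)-f(y))^+}{\dist(x,y)},
$$
with the value $+\infty$ outside $D(f)$ and the value $0$ at the points of $D(f)$ that are isolated in $\XX$. We call $f$ $\lambda$--convex along a curve $\gamma:[0,1]\to\XX$ if
$$
f(\gamma(t))\le(1-t)f(\gamma(0))+tf(\gamma(1))-\frac\lambda2t(1-t)\dist(\gamma(0),\gamma(1))^2\quad\text{for every }t\in[0,1].
$$
We call it geodesically $\lambda$--convex if any two points of $D(f)$ are joined by a constant speed geodesic with this property. Geodesics are always minimizing.

\begin{assp}\label{ass:kappa}
Let $\lambda\in\RR$ and $\kappa\in(0,1]$. For all $y,y_0,y_1\in D(f)$ there is a curve from $y_0$ to $y_1$ along which $f+\dist(\,\cdot\,,y)^2/(2\tau)$ is $(\lambda+\kappa\tau^{-1})$--convex for all $\tau\in(0,1/\lambda^-)$.
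\end{assp}
For $\kappa=1$ this is \cite[Assumption 4.0.1]{AGS}, that is, \cite[Assumption 2]{AB}. Notice that the curve may depend on $y$ and need not be a geodesic. The weaker \cite[Assumption 1]{AB}, in which $\kappa=1$ and $y=y_0$, follows from geodesic $\lambda$--convexity.

We write $J^f_\tau x$ for the set of minimizers of $f+\dist(\,\cdot\,,x)^2/(2\tau)$.
\begin{prop}\label{basic}
Let $f$ be proper, lower semicontinuous and geodesically $\lambda$--convex. Then $|\partial f|$ is lower semicontinuous and, whenever $|\partial f|(x)<+\infty$,
\begin{equation}\label{global}
f(y)\ge f(x)-|\partial f|(x)\dist(x,y)-\frac{\lambda^-}2\dist(x,y)^2\quad\text{for every }y\in\XX.
\end{equation}
Moreover, if $x\in D(f)$ and $v\in J^f_\tau x$, then
\begin{equation}\label{prox}
|\partial f|(v)\le\frac{\dist(x,v)}\tau\qquad\text{and}\qquad f(x)-f(v)\ge\Big(\frac1\tau-\frac{\lambda^-}2\Big)\dist(x,v)^2.
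\end{equation}
\end{prop}
\begin{proof}
Everything but the last inequality is in \cite[Theorem 2.4.9, Corollary 2.4.10, Lemma 3.1.3]{AGS}. For the last one we argue as in \cite[Theorem 2.1]{ABB}. Take a geodesic from $x$ to $v$ along which $f$ is $\lambda$--convex, and test the minimality of $v$ with its point at time $t<1$. After dividing by $1-t$ we get
$$
f(x)-f(v)\ge\Big(\frac{1+t}{2\tau}-\frac{\lambda^-t}2\Big)\dist(x,v)^2,
$$
and we let $t\nearrow1$.
\end{proof}

For $\gamma\in\AC([0,1],\XX)$ we set
$$
\Kin(\gamma)\defeq\int_0^1|\dot\gamma|^2(t)\dd t,\qquad\Pot^f(\gamma)\defeq\int_0^1|\partial f|^2(\gamma(t))\dd t.
$$
The functional $\Theta^f_{x_0,x_1}$ equals $\Kin+\Pot^f$ on the absolutely continuous curves from $x_0$ to $x_1$, and $+\infty$ on the other continuous curves. Our general setting is the following.

\begin{assp}\label{ass:seq}
The space $(\XX,\dist)$ is proper. The functions $f^h,f:\XX\to\RR\cup\{+\infty\}$ are proper, lower semicontinuous and geodesically $\lambda$--convex for the same $\lambda\in\RR$, and $f^h$ $\Gamma$--converge to $f$. For $i=0,1$, we have $x_i^h\to x_i$ and $\limsup_h|\partial f^h|(x_i^h)<+\infty$.
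\end{assp}

We denote the lower and upper $\Gamma$--limits of the actions by
$$
\Theta^-(\gamma)\defeq\inf_{\gamma^h\to\gamma}\liminf_h\Theta^{f^h}_{x_0^h,x_1^h}(\gamma^h),\qquad
\Theta^+(\gamma)\defeq\inf_{\gamma^h\to\gamma}\limsup_h\Theta^{f^h}_{x_0^h,x_1^h}(\gamma^h),
$$
where the convergence of curves is the uniform one. By \cite[Theorem 17]{AB}, both are equal to $\Theta^f_{x_0,x_1}$ if, in addition, $\XX$ is geodesic, the sets $D(f^h)$ are dense, and $f^h,f$ satisfy Assumption \ref{ass:kappa} with $\kappa=1$.

\begin{defn}
A pair $(A,B)\in[1,+\infty)^2$ is admissible if, for all data satisfying Assumption \ref{ass:seq} and every $\gamma$ with $\Theta^f_{x_0,x_1}(\gamma)<+\infty$,
$$
\Theta^+(\gamma)\le A^2\Kin(\gamma)+B^2\Pot^f(\gamma).
$$
\end{defn}

The next statement is standard: see \cite[Section 4]{ABB} for the first item, and \cite[Section 3]{MS} for a general study of the second one. We include the short proof.
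\begin{prop}\label{slopes}
Under Assumption \ref{ass:seq}, the following hold.
\begin{enumerate}[label=\roman*)]
\item If $x^h\to x$, then $|\partial f|(x)\le\liminf_h|\partial f^h|(x^h)$.
\item If $|\partial f|(x)<\sigma<+\infty$, there are $x^h\to x$ with $|\partial f^h|(x^h)\le\sigma$ for $h$ large.
\end{enumerate}
\end{prop}
\begin{proof}
Let $|\partial f^h|(x^h)\to\sigma<+\infty$ along a subsequence, and let $y\in D(f)$. Apply \eqref{global} to $f^h$, $x^h$ and a recovery sequence for $y$. In the limit, $f(y)\ge f(x)-\sigma\dist(x,y)-\lambda^-\dist(x,y)^2/2$, which gives $i)$.

For $ii)$, choose a closed ball centred at $x$ on which $x$ is the only minimizer of $f+\sigma\dist(\,\cdot\,,x)$. Let $x^h$ minimize $f^h+\sigma\dist(\,\cdot\,,x)$ on this compact ball. By $\Gamma$--convergence, the minima converge to $f(x)$ and $x^h\to x$. For $h$ large $x^h$ is thus an interior minimizer with finite value, whence $|\partial f^h|(x^h)\le\sigma$.
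\end{proof}

\section{Geodesically convex setting}\label{sect:upper}
We first join two points of finite slope by a curve on which both terms of the action are under control.

\begin{prop}\label{join}
Let $(\XX,\dist)$ be proper and let $g$ be lower semicontinuous and geodesically $\lambda$--convex. Let $x,y\in\XX$, $D\defeq\dist(x,y)$, and let $\theta,T,\sigma\in(0,+\infty)$ satisfy
$$
\sigma>\max\{|\partial g|(x),|\partial g|(y)\}+(1+\theta)\lambda^-D.
$$
Then there is $c\in\AC([0,T],\XX)$ joining $x$ to $y$ with
$$
\int_0^T|\dot c|^2(t)\dd t\le(1+2\theta)^2\frac{D^2}T\qquad\text{and}\qquad\int_0^T|\partial g|^2(c(t))\dd t\le\Big(1+\frac1\theta\Big)^2\sigma^2T.
$$
\end{prop}
\begin{proof}
The case $D=0$ is trivial. Rescaling and possibly reversing time, we assume $T=1$ and $g(x)\le g(y)$. For a large integer $n$, set
$$
s\defeq\frac{\theta^2D}{(1+\theta)\sigma},\qquad\tau\defeq\frac sn.
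$$
By properness and by \eqref{global} at $y$, the sets $J^g_\tau u$ are not empty as soon as $\tau\lambda^-<1$.

\smallskip\noindent\textsc{Step 1: the scheme}. Start from $u_0=v_0\defeq x$, and let $1\le j\le n$. If $\dist(v_{j-1},y)\le(1-j/n)D$, set $u_j\defeq v_{j-1}$. Otherwise take a geodesic from $v_{j-1}$ to $y$ along which $g$ is $\lambda$--convex, and let $u_j$ be its point at distance $(1-j/n)D$ from $y$. Then choose $v_j\in J^g_\tau u_j$ if $j<n$, and set $v_n\defeq u_n=y$. All these points belong to $D(g)$. Put
$$
a_j\defeq\dist(v_{j-1},u_j),\qquad b_j\defeq\dist(u_j,v_j),\qquad R\defeq\Big(n\sum_{j=1}^{n-1}b_j^2\Big)^{1/2},
$$
so that $b_0=b_n=0$ and $\sum_jb_j\le R$. Since $\dist(u_{j-1},y)\le(1-(j-1)/n)D$, we have
\begin{equation}\label{steps}
a_j\le\frac Dn+b_{j-1}\qquad\text{and}\qquad\dist(v_{j-1},y)\le D+R.
\end{equation}

\smallskip\noindent\textsc{Step 2: energy balance}. If $a_j>0$ and $e\defeq\dist(v_{j-1},y)$, convexity and \eqref{global} at $y$ give
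$$
g(u_j)-g(v_{j-1})\le\frac{a_j}e\Big(g(y)-g(v_{j-1})+\frac{\lambda^-}2e^2\Big)\le a_j\big(|\partial g|(y)+\lambda^-(D+R)\big).
$$
The resulting bound also holds if $a_j=0$. We sum over $j$, using \eqref{steps} and, for the proximal steps, \eqref{prox}. As $g(y)-g(x)\ge0$, we find
$$
\Big(\frac1s-\frac{\lambda^-}{2n}\Big)R^2\le(D+R)\big(|\partial g|(y)+\lambda^-(D+R)\big).
$$
The right hand side, divided by $R^2$, is nonincreasing in $R$, and at $R=\theta D$ this quotient is strictly less than $1/s$, by the choice of $\sigma$ and $s$. Hence $R\le\theta D$ for $n$ large. From $\dist(v_{j-1},v_j)\le D/n+b_{j-1}+b_j$ and from \eqref{prox} we deduce
\begin{equation}\label{discrete}
n\sum_{j=1}^n\dist(v_{j-1},v_j)^2\le(1+2\theta)^2D^2,\qquad
\frac1n\sum_{j=1}^{n-1}|\partial g|^2(v_j)\le\frac{R^2}{s^2}\le\Big(1+\frac1\theta\Big)^2\sigma^2.
\end{equation}

\smallskip\noindent\textsc{Step 3: passage to the limit}. Let $c_n(t)\defeq v_{\lfloor nt\rfloor}$, and let $\phi_n\defeq n\,\dist(v_{j-1},v_j)$ on $((j-1)/n,j/n)$. Then $\|\phi_n\|_{L^2}\le(1+2\theta)D$ and
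$$
\dist(c_n(t),c_n(t'))\le\int_{(t-1/n)^+}^{t'}\phi_n\qquad\text{for }t<t'.
$$
The maps $c_n$ take values in a fixed compact ball. By the Arzel\`a--Ascoli argument (see \cite[Proposition 3.3.1]{AGS}), along a subsequence $c_n\to c$ pointwise and $\phi_n\rightharpoonup\phi$ in $L^2$. The curve $c$ joins $x$ to $y$ and is absolutely continuous with $|\dot c|\le\phi$, which gives the first estimate. The second one follows from \eqref{discrete}, Fatou's lemma and the lower semicontinuity of $|\partial g|$, because the term $j=0$ contributes at most $\sigma^2/n$.
\end{proof}

\begin{thm}\label{upper}
Every pair $(A,B)\in[1,+\infty)^2$ with $(A-1)(B-1)\ge2$ is admissible. Moreover, under Assumption \ref{ass:seq},
\begin{equation}\label{sandwich}
\Theta^f_{x_0,x_1}\le\Theta^-\le\Theta^+\le(3+2\sqrt2)\,\Theta^f_{x_0,x_1}.
\end{equation}
\end{thm}
\begin{proof}
The first inequality in \eqref{sandwich} follows from the lower semicontinuity of $\Kin$, item $i)$ of Proposition \ref{slopes} and Fatou's lemma. The last one is the case $A=B=1+\sqrt2$ of the first claim. It is therefore enough to show that $(1+2\theta,1+1/\theta)$ is admissible for every $\theta>0$. Fix $\gamma$ with finite action and $\epsilon>0$, and let $C>0$ bound the slopes $|\partial f^h|(x_i^h)$ for $h$ large.

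\smallskip\noindent\textsc{Step 1: sampling}. Let $\psi\defeq|\partial f|^2\circ\gamma$ on $[0,1]$ and $\psi\defeq C^2$ elsewhere. The mean value over $\omega\in(0,1/n)$ of
$$
\frac1n\sum_{i=0}^n\max\Big\{\psi\Big(\omega+\frac{i-1}n\Big),\psi\Big(\omega+\frac in\Big)\Big\}
$$
is $\int_{-1/n}^1\max\{\psi(t),\psi(t+1/n)\}\dd t$. This tends to $\Pot^f(\gamma)$, by the continuity of translations in $L^1_{\rm loc}$. Set $t_0\defeq0$, $t_{n+1}\defeq1$, $s_0=s_{n+1}\defeq C$ and, for $1\le i\le n$, set $t_i\defeq\omega+(i-1)/n$ and $s_i\defeq|\partial f|(\gamma(t_i))$. For suitable $n$ and $\omega$, each set $\gamma([t_i,t_{i+1}])$ has diameter less than $\epsilon$ and
$$
\sum_{i=0}^n(t_{i+1}-t_i)\max\{s_i,s_{i+1}\}^2\le\Pot^f(\gamma)+\epsilon.
$$

\smallskip\noindent\textsc{Step 2: joining the samples}. Put $y_0^h\defeq x_0^h$ and $y_{n+1}^h\defeq x_1^h$. For $1\le i\le n$, Proposition \ref{slopes} provides $y_i^h\to\gamma(t_i)$ with $|\partial f^h|(y_i^h)\le s_i+\epsilon$ for $h$ large. For $h$ large we also have $\dist(y_i^h,y_{i+1}^h)<\epsilon$. We can then join $y_i^h$ to $y_{i+1}^h$ on $[t_i,t_{i+1}]$ by Proposition \ref{join}, with $g=f^h$ and
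$$
\sigma=\max\{s_i,s_{i+1}\}+C'\epsilon,\qquad C'\defeq2+(1+\theta)\lambda^-.
$$
The concatenation $\gamma^h$ of these curves goes from $x_0^h$ to $x_1^h$ and satisfies
\begin{gather*}
\limsup_h\Kin(\gamma^h)\le(1+2\theta)^2\sum_{i=0}^n\frac{\dist(\gamma(t_i),\gamma(t_{i+1}))^2}{t_{i+1}-t_i}\le(1+2\theta)^2\Kin(\gamma),\\
\Pot^{f^h}(\gamma^h)\le\Big(1+\frac1\theta\Big)^2\Big(\big(\Pot^f(\gamma)+\epsilon\big)^{1/2}+C'\epsilon\Big)^2.
\end{gather*}
Each piece has length at most $(1+2\theta)\epsilon$, so that $\limsup_h\sup_t\dist(\gamma^h(t),\gamma(t))\le(2+2\theta)\epsilon$. A diagonal argument as $\epsilon\searrow0$ ends the proof.
\end{proof}

\section{Wedges with a fast face}\label{sect:wedge}
We write the points of $\RR^3$ as $x=(u,r,z)$, $x'=(u',r',z')$, and so on. Fix $w>1$ and $\ell>0$, and set
$$
k\defeq\ell\Big(1-\frac1w\Big),\qquad H(u,m)\defeq\max\{|u|+km,\ \ell m\}\quad\text{for }u\in\RR,\ m\ge0.
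$$
Fix also a seminorm $E$ on $\RR^3$ such that
\begin{equation}\label{hypE}
E(-u,r,z)=E(u,r,z)\le H(u,|r|+|z|),
\end{equation}
and define the norm
$$
N(u,r,z)\defeq\max\big\{w|u|,\ |u|+k(|r|+|z|),\ E(u,r,z)\big\}.
$$
As $|u|+km$ is a convex combination of $w|u|$ and $\ell m$, we have
\begin{equation}\label{upN}
N(u,r,z)\le\max\{w|u|,\ \ell(|r|+|z|)\}.
\end{equation}
For $x,x'$ in the half-space $\{z\ge0\}$, let
\begin{gather*}
m(x,x')\defeq|r'-r|+z+z',\qquad\chi(x,x')\defeq H(u'-u,m(x,x')),\\
\rho(x,x')\defeq\min\{N(x'-x),\chi(x,x')\}.
\end{gather*}
The quantity $\chi$ is the cost of a detour through the plane $\{z=0\}$, where a unit displacement in $u$ costs $1$ instead of $w$. From \eqref{upN} and $\ell-k=\ell/w$ we obtain
\begin{align}
w|u'-u|\le\ell\, m(x,x')\quad&\Longrightarrow\quad N(x'-x)\le\ell\, m(x,x')=\chi(x,x'),\label{near}\\
w|u'-u|\ge\ell\, m(x,x')\quad&\Longrightarrow\quad\chi(x,x')=|u'-u|+k\,m(x,x').\label{far}
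\end{align}
We will also use that
\begin{equation}\label{lowrho}
\rho(x,x')\ge\max\big\{|u'-u|,\ N(0,r'-r,z'-z),\ E(x'-x)\big\}.
\end{equation}
Indeed, $N(x'-x)$ is not smaller than the right hand side, since $N$ is convex and even in $u$. The same is true for $\chi(x,x')$, by \eqref{hypE}, \eqref{upN} and $m(x,x')\ge|r'-r|+|z'-z|$.

\begin{prop}\label{rho}
The function $\rho$ is a distance on $\{z\ge0\}$. Any two points are joined by a constant speed $\rho$--geodesic along which $r$ is an affine function of time and $z$ is a convex function of time.
\end{prop}
\begin{proof}
\textsc{Step 1: triangle inequality}. Symmetry is clear, and by \eqref{lowrho} $\rho$ vanishes exactly on the diagonal. Both $N(x'-x)$ and $\chi(x,x')$ satisfy the triangle inequality, the latter because $m$ does. It remains to prove that
\begin{equation}\label{mixed}
\rho(x,x'')\le\chi(x,x')+N(x''-x')\qquad\text{if }\chi(x,x')<N(x'-x).
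\end{equation}
In this case $w|u'-u|>\ell\,m(x,x')$, by \eqref{near}. Let $\bar x$ be any point of the half-space with $w|\bar u-u|\ge\ell\,m(x,\bar x)$. By \eqref{far},
$$
\chi(x,\bar x)\le\chi(x,x')+|\bar u-u'|+k(|\bar r-r'|+|\bar z-z'|)\le\chi(x,x')+N(\bar x-x').
$$
If $x''$ is such a point, \eqref{mixed} follows. If not, by continuity the segment $[x',x'']$ contains a point $\bar x$ with $w|\bar u-u|=\ell\,m(x,\bar x)$. Then \eqref{near} gives
$$
N(x''-x)\le\chi(x,\bar x)+N(x''-\bar x)\le\chi(x,x')+N(\bar x-x')+N(x''-\bar x),
$$
and the last two terms add up to $N(x''-x')$.

\smallskip\noindent\textsc{Step 2: geodesics}. If $\rho(x,x')=N(x'-x)$, the straight segment is a geodesic, because $\rho$ never exceeds the distance induced by $N$. Otherwise set $L\defeq\rho(x,x')$ and assume, by symmetry, that $u\le u'$. By \eqref{near} and \eqref{far},
$$
L=u'-u+k\,m(x,x')>\ell\,m(x,x').
$$
Put $b\defeq|r'-r|/L$ and $c\defeq1/\ell-b$, so that $cL>z+z'$. For $t\in[0,L]$ define
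\begin{gather*}
r_t\defeq r+\frac tL(r'-r),\qquad z_t\defeq\max\{z-ct,\ 0,\ z'-c(L-t)\},\\
u_t\defeq u+\int_0^t\big(1-k(b+|\dot z_s|)\big)\dd s.
\end{gather*}
The function $z_t$ goes from $z$ to $z'$ with total variation $z+z'$. Hence $u_L=u+L-k\,m(x,x')=u'$, and the curve joins $x$ to $x'$. It consists of at most three segments. On the first and on the last one the velocity is $(1/w,\pm b,\pm c)$, whose norm is at most $1$ by \eqref{upN}. The middle one lies in $\{z=0\}$ and has velocity $(1-kb,\pm b,0)$, with $H(1-kb,b)=1$. The curve is therefore $1$--Lipschitz for $\rho$. As its endpoints are at distance $L$, it is a unit speed geodesic.
\end{proof}

Given $\alpha,\eta>0$, our space is
$$
\XX\defeq\{(u,r,z):0\le z\le\alpha r\},\qquad\dist(x,x')\defeq\sqrt{\rho(x,x')^2+\eta^2(r'-r)^2}.
$$
We refer to the line $\{r=z=0\}$ as the edge. The term with $\eta$ serves to discard the geodesics along which $r$ is not affine.

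\begin{prop}\label{affine}
The space $(\XX,\dist)$ is proper and geodesic, and $r$ is affine along every constant speed geodesic.
\end{prop}
\begin{proof}
By \eqref{lowrho} and the definition of $\rho$, the distance $\dist$ is bi-Lipschitz equivalent to the Euclidean one, whence properness. The curves of Proposition \ref{rho} with endpoints in $\XX$ stay in $\XX$, because $z-\alpha r$ is convex along them. They are constant speed geodesics for $\dist$, because $r$ is affine along them.

Let now $\gamma:[0,1]\to\XX$ be any constant speed $\dist$--geodesic, let $r_t$ be its second coordinate, and consider the vectors of $\RR^2$
$$
\xi\defeq\big(\rho(\gamma(0),\gamma(t)),\ \eta(r_t-r_0)\big),\qquad\zeta\defeq\big(\rho(\gamma(t),\gamma(1)),\ \eta(r_1-r_t)\big).
$$
With $D\defeq\dist(\gamma(0),\gamma(1))$, we have $|\xi|=tD$, $|\zeta|=(1-t)D$ and $|\xi+\zeta|\ge D$. Hence $(1-t)\xi=t\zeta$, and in particular $r_t=(1-t)r_0+tr_1$.
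\end{proof}

Our last requirement is that $r$ can grow faster in a direction that points out of the wedge than along the face $\{z=\alpha r\}$. Namely, writing $\nu(s)\defeq N(0,1,s)$, we assume that
\begin{equation}\label{hypnu}
\nu(\beta)<\nu(\alpha)\qquad\text{for some }\beta>\alpha.
\end{equation}
We then set
\begin{equation}\label{SMp}
S\defeq\frac1{\sqrt{\nu(\alpha)^2+\eta^2}}<M\defeq\frac1{\sqrt{\nu(\beta)^2+\eta^2}},\qquad p\defeq\sqrt{\frac{M^2-S^2}{1-w^{-2}}},
\end{equation}
and
$$
f(x)\defeq-r,\qquad f^h(x)\defeq-r+\frac MS\Big(\frac1h-r\Big)^+.
$$
These functions are $(1+M/S)/\eta$--Lipschitz and $f^h\to f$ uniformly on $\XX$. By Proposition \ref{affine}, $f$ is affine and $f^h$ is convex along every constant speed geodesic. Thus Assumption \ref{ass:seq} holds with $\lambda=0$, for any fixed endpoints.

\begin{prop}\label{gap}
Assume \eqref{hypE} and \eqref{hypnu}. For $a>0$, let $x_0\defeq(0,0,0)$, $x_1\defeq(a,0,0)$ and $\gamma_a(t)\defeq(at,0,0)$. Then $\gamma_a$ minimizes $\Theta^f_{x_0,x_1}$, with $\Kin(\gamma_a)=a^2$ and $\Pot^f(\gamma_a)=S^2$, whereas
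\begin{equation}\label{infimum}
\inf\Theta^{f^h}_{x_0,x_1}\ge2pa+M^2-p^2\qquad\text{for every }h.
\end{equation}
In particular, if $a=p$, then $\inf\Theta^{f^h}_{x_0,x_1}\ge\min\Theta^f_{x_0,x_1}+M^2-S^2$ for every $h$.
\end{prop}
\begin{proof}
\textsc{Step 1: the slope of $f$}. From any point of $\XX$ we can move in the direction $(0,1,\alpha)$, so that $|\partial f|\ge S$ everywhere. Since $\nu$ is convex, \eqref{hypnu} gives $\nu\ge\nu(\alpha)$ on $[0,\alpha]$. If $x$ is on the edge and $x'\in\XX$, then \eqref{lowrho} yields $\rho(x,x')\ge N(0,r',z')\ge\nu(\alpha)r'$, and therefore
\begin{equation}\label{edge}
f(x)-f(x')=r'\le S\,\dist(x,x').
\end{equation}
Hence $|\partial f|=S$ on the edge. There $\dist(x,x')=|u'-u|$, and the claims about $\gamma_a$ follow.

\smallskip\noindent\textsc{Step 2: the slope of $f^h$}. Define on $\XX$
$$
\sigma(x)\defeq\begin{cases}S&\text{if }z>0,\\ M&\text{if }z=0,\end{cases}\qquad
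V(x)\defeq\begin{cases}S^2(0,1,\alpha)&\text{if }z>0,\\ M^2(0,1,\beta)&\text{if }z=0<r,\\ MS(0,1,\alpha)&\text{if }z=r=0.\end{cases}
$$
In each of the three cases, for $\tau>0$ small enough (depending on $x$ and $h$) we have $x+\tau V(x)\in\XX$ and
\begin{equation}\label{field}
\dist(x,x+\tau V(x))\le\tau\sigma(x),\qquad f^h(x)-f^h(x+\tau V(x))\ge\tau\sigma(x)^2.
\end{equation}
On the edge we have used the second term in the definition of $f^h$. Thus $|\partial f^h|\ge\sigma$.

\smallskip\noindent\textsc{Step 3: the lower bound}. Let $\gamma(t)=(u_t,r_t,z_t)$ be an absolutely continuous curve from $x_0$ to $x_1$. By \eqref{lowrho}, $|\dot\gamma|\ge|\dot u|$ a.e. If $z_t>0$, then $\chi(\gamma(t),\,\cdot\,)\ge\ell z_t$, so that $\rho(\gamma(t),\gamma(t'))=N(\gamma(t')-\gamma(t))$ for $t'$ close to $t$. Hence $|\dot\gamma|\ge w|\dot u|$ a.e.\ on $\{t:z_t>0\}$. Consequently, for a.e.\ $t$,
$$
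|\dot\gamma|^2+\sigma(\gamma)^2\ge
\begin{cases}
\dot u^2+M^2\ge2p\dot u+M^2-p^2&\text{if }z_t=0,\\
w^2\dot u^2+S^2\ge2p\dot u+S^2-p^2/w^2&\text{if }z_t>0.
\end{cases}
$$
By the definition of $p$, the two bounds coincide. Integrating, we get
\begin{equation}\label{calib}
\int_0^1|\dot\gamma|^2(t)+\sigma(\gamma(t))^2\dd t\ge2pa+M^2-p^2,
\end{equation}
and \eqref{infimum} follows from Step 2.
\end{proof}

\section{Examples}\label{sect:ex}
We begin with a Euclidean choice of $E$. It shows that in \cite[Theorem 17]{AB} no $\kappa<1$ can be allowed, even if convexity along all geodesics is added to the hypotheses.

\begin{thm}\label{main}
Let $\XX\defeq\{0\le z\le r/4\}\subseteq\RR^3$ and $\|(u,r,z)\|^2\defeq u^2+r^2+(r-z)^2+z^2$. For every $\epsilon\in(0,1)$ there are a geodesic distance $\dist$ on $\XX$ with
$$
\|x-x'\|\le\dist(x,x')\le(1+\epsilon)\|x-x'\|,
$$
$3$--Lipschitz functions $f^h,f:\XX\to\RR$ and points $x_0,x_1\in\XX$ such that:
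\begin{enumerate}[label=\roman*)]
\item $f^h\to f$ uniformly, and along every constant speed geodesic $f$ is affine and $f^h$ is convex;
\item $f^h$ and $f$ satisfy Assumption \ref{ass:kappa} with $\lambda=0$ and $\kappa=1-\epsilon$;
\item $\inf\Theta^{f^h}_{x_0,x_1}\ge\min\Theta^f_{x_0,x_1}+2/39$ for every $h$, and the minimum is finite.
\end{enumerate}
In particular, no subsequence of $\Theta^{f^h}_{x_0,x_1}$ $\Gamma$--converges to $\Theta^f_{x_0,x_1}$.
\end{thm}
\begin{proof}
\textsc{Step 1: choice of the parameters}. In Section \ref{sect:wedge} we take $\ell>2$ and
$$
\frac1{w^2}=1-\frac2{\ell^2},\qquad E(u,r,z)\defeq\sqrt{u^2+q(r,z)^2},\qquad q(r,z)\defeq\sqrt{(r-z)^2+z^2},
$$
together with $\alpha=1/4$, $\beta=1/2$ and $\eta=1$. The polygon $\{u,m\ge0:H(u,m)\le1\}$ has vertices $(0,0)$, $(1,0)$, $(1/w,1/\ell)$ and $(0,1/\ell)$, and $u^2+2m^2\le1$ at each of them. Hence $\sqrt{u^2+2m^2}\le H(u,m)$. Since $q\le\sqrt2(|r|+|z|)$, this proves \eqref{hypE}.

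Let $\delta\in(0,1)$, to be chosen small in terms of $\epsilon$. As $k\le2/\ell$, we can fix $\ell$ so large that
$$
w^2\le1+\delta^2\qquad\text{and}\qquad\sqrt5\,k\le1-(1+\delta^2)^{-1/2}.
$$
Since $|r|+|z|\le|r-z|+2|z|\le\sqrt5\,q$, we get $N\le(1+\delta)E$. Where $q\ge\delta|u|$ we have $|u|\le(1+\delta^2)^{-1/2}E$, and thus $N=E$. Recalling \eqref{lowrho}, we obtain
\begin{gather}
E(x'-x)\le\rho(x,x')\le(1+\delta)E(x'-x),\label{bilip}\\
\rho(x,x')=E(x'-x)\qquad\text{if }q(r'-r,z'-z)\ge\delta|u'-u|.\label{outside}
\end{gather}
By \eqref{bilip}, $\|x-x'\|\le\dist(x,x')\le(1+\delta)\|x-x'\|$. Moreover $\nu(s)=q(1,s)$, so that $\nu(\alpha)^2=5/8$ and $\nu(\beta)^2=1/2$. Thus \eqref{hypnu} holds, with $S^2=8/13$ and $M^2=2/3$. In particular $1+M/S<3$ and $M^2-S^2=2/39$. Items $i)$ and $iii)$ now follow from Propositions \ref{affine} and \ref{gap}, with $a=p$.

\smallskip\noindent\textsc{Step 2: straightening the distance from a point}. Fix $y=(\bar u,\bar r,\bar z)\in\XX$. We regard $v\defeq u-\bar u$, $q\defeq q(r-\bar r,z-\bar z)$ and $\rho\defeq\rho(y,x)$ as functions of $x\in\XX$. By \eqref{bilip}, $\rho^2-q^2\ge v^2$, and we can define
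$$
T\defeq\sgn(v)\sqrt{\rho^2-q^2}.
$$
We claim that $T-v$ is $C\delta$--Lipschitz with respect to $\|\cdot\|$. Here $C$ and the constants in $O(\delta)$ below are absolute.

By \eqref{outside}, $T-v$ vanishes on $\{q\ge\delta|v|\}$. On the relatively open set $U\defeq\{q<2\delta|v|\}$ the function $T$ is locally Lipschitz, and both $\rho$ and $|T|$ equal $(1+O(\delta))|v|$. By \eqref{near} and \eqref{far}, at every point $\rho$ coincides with one of the four functions
$$
w|v|,\qquad|v|+k(|r-\bar r|+|z-\bar z|),\qquad\sqrt{v^2+q^2},\qquad|v|+k(|r-\bar r|+z+\bar z).
$$
Each of them has gradient $(\sgn v,0,0)+O(\delta)$ a.e.\ in $U$. The same is then true for $\rho$, because two Lipschitz functions have the same gradient a.e.\ on the set where they agree. Therefore
$$
\nabla T=\frac{\rho\nabla\rho-q\nabla q}T=(1,0,0)+O(\delta)\qquad\text{a.e.\ in }U.
$$
The relatively open sets $U$ and $\{q>\delta|v|\}$ cover $\XX\setminus\{y\}$, and $T$ is continuous at $y$. As $\XX$ is convex with nonempty interior, the claim follows.

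\smallskip\noindent\textsc{Step 3: proof of $ii)$}. Assume $C\delta<1$ and set $\Psi(x)\defeq(T(x),r-\bar r,z-\bar z)$. Then
$$
\|\Psi(x)\|=\dist(x,y)\qquad\text{and}\qquad\|\Psi(x)-\Psi(x')-(x-x')\|\le C\delta\|x-x'\|.
$$
For fixed $(r,z)$, the map $u\mapsto T(u,r,z)$ is a homeomorphism of $\RR$. Hence $\Psi$ is a bi-Lipschitz bijection from $\XX$ onto the convex set $\XX-y$. Given $y_0,y_1\in\XX$, we imitate the generalized geodesics of \cite[Section 9.2]{AGS} and set
$$
\gamma(t)\defeq\Psi^{-1}\big((1-t)\Psi(y_0)+t\Psi(y_1)\big).
$$
The coordinate $r$ is affine along $\gamma$, so that $f$ and $f^h$ are convex along $\gamma$. Since the norm $\|\cdot\|$ comes from a scalar product,
$$
\dist(\gamma(t),y)^2=(1-t)\dist(y_0,y)^2+t\,\dist(y_1,y)^2-t(1-t)\|\Psi(y_0)-\Psi(y_1)\|^2.
$$
Finally, $\|\Psi(y_0)-\Psi(y_1)\|\ge\frac{1-C\delta}{1+\delta}\dist(y_0,y_1)$. It suffices to choose $\delta\le\epsilon$ so small that $(1-C\delta)/(1+\delta)\ge\sqrt{1-\epsilon}$.
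\end{proof}

A polyhedral norm makes the loss large, and shows that Theorem \ref{upper} is optimal in the range $A\le B$, up to the value of the constant $2$.

\begin{thm}\label{lower}
A pair $(A,B)\in[1,+\infty)^2$ is not admissible in any of the following cases:
\begin{enumerate}[label=\roman*)]
\item $A\le B$ and $(A-1)(B-1)\le1/16$;
\item $A=1$ or $B=1$;
\item $A=B$ and $A^2<1+1/\sqrt2$.
\end{enumerate}
In each case there is a counterexample with fixed endpoints, on a geodesic space bi-Lipschitz to a convex cone of $\RR^3$, in which the functions are equi-Lipschitz, converge uniformly and are convex along every constant speed geodesic.
\end{thm}
\begin{proof}
Given $w>1$, we take $\ell=1$ and $E(u,r,z)\defeq|r-z|$ in Section \ref{sect:wedge}, so that $k=1-1/w$ and \eqref{hypE} holds. For $s\in[0,1]$ we have $\nu(s)=\max\{k(1+s),1-s\}$. Hence \eqref{hypnu} holds with $\beta\defeq(1-k)/(1+k)$ and any $\alpha\in(0,\beta)$. As $\nu(\alpha)=1-\alpha$ and $\nu(\beta)=2k/(1+k)$,
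\begin{equation}\label{mu}
\lim_{\alpha,\eta\searrow0}\frac MS=\frac{1+k}{2k}=1+\frac1{2(w-1)}=:\mu.
\end{equation}
Suppose that $(A,B)$ is admissible. Proposition \ref{gap} gives $2pa+M^2-p^2\le A^2a^2+B^2S^2$ for every $a>0$. With $a=p/A^2$ this reads $M^2-p^2(1-A^{-2})\le B^2S^2$. Dividing by $S^2$ and using \eqref{SMp} and \eqref{mu}, we find
\begin{equation}\label{necessary}
B^2-1\ge(\mu^2-1)\Big(1-\frac{1-A^{-2}}{1-w^{-2}}\Big)\qquad\text{for every }w>1.
\end{equation}
It remains to contradict \eqref{necessary} in each case.

If $B=1$, take $w>A$. If $A=1$, let $w\searrow1$, so that $\mu\to+\infty$. This settles $ii)$. For $iii)$, take $w=1+1/\sqrt2$. Then $\mu=w$, and \eqref{necessary} becomes $AB\ge\mu$.

In case $i)$ we can assume $\theta\defeq A-1>0$, and $A\le B$ forces $\theta\le1/4$. Take $w=1+2\theta$, so that $\mu=1+1/(4\theta)$ and
$$
\frac{1-A^{-2}}{1-w^{-2}}=\frac{(2+\theta)(1+2\theta)^2}{4(1+\theta)^3}\le\frac34,
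$$
the last inequality being equivalent to $3\theta^2+\theta^3\le1$. Then \eqref{necessary} gives
$$
B^2\ge1+\frac1{8\theta}+\frac1{64\theta^2}>\Big(1+\frac1{16\theta}\Big)^2,
$$
that is, $(A-1)(B-1)>1/16$.
\end{proof}

\begin{rem}
The loss can be much larger than the whole slope term. Under Assumption \ref{ass:seq}, let $\gamma$ have finite action, write $\Kin=\Kin(\gamma)$ and $\Pot=\Pot^f(\gamma)$, and suppose that $0<\Pot\le\Kin$. The admissible pair $(1+2\theta,1+1/\theta)$ with $\theta=(\Pot/\Kin)^{1/3}$ gives
$$
\Theta^+(\gamma)-\Theta^f_{x_0,x_1}(\gamma)\le8\theta\,\Kin+3\theta^{-2}\Pot=11\,\Kin^{2/3}\Pot^{1/3}.
$$
This order is attained. In the spaces of Theorem \ref{lower}, for $\gamma=\gamma_p$, Proposition \ref{gap} yields
$$
\frac{\Theta^-(\gamma)-\Theta^f_{x_0,x_1}(\gamma)}{\Kin^{2/3}\Pot^{1/3}}\ge\Big(\frac{M^2}{S^2}-1\Big)^{1/3}(1-w^{-2})^{2/3}.
$$
If we let first $\alpha,\eta\searrow0$ and then $w\searrow1$, the right hand side tends to $1$ by \eqref{mu}, while $\Pot/\Kin\to0$.
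\end{rem}

We conclude with the Wasserstein spaces, which were proposed in \cite{ABB} as a natural setting for the problem. Over a general base, convexity along all geodesics does not give stability, even for potential energies.

\begin{prop}\label{wass}
Let $(\XX,\dist)$, $f^h$, $f$, $x_0$ and $x_1$ be as in the proof of Theorem \ref{main}. On $(\mathcal P_2(\XX),W_2)$, the functionals $F^h(\mu)\defeq\int f^h\dd\mu$ are $3$--Lipschitz, are convex along every constant speed geodesic and converge uniformly to $F(\mu)\defeq\int f\dd\mu$. However, $\inf\Theta^F_{\delta_{x_0},\delta_{x_1}}$ is finite and
$$
\inf\Theta^{F^h}_{\delta_{x_0},\delta_{x_1}}\ge\inf\Theta^F_{\delta_{x_0},\delta_{x_1}}+\frac2{39}\qquad\text{for every }h.
$$
\end{prop}
\begin{proof}
The Lipschitz bound and the uniform convergence are clear. We use Lisini's theorem \cite{Lis}, valid on complete separable spaces: every absolutely continuous curve $(\mu_t)$ in $\mathcal P_2(\XX)$ with finite kinetic energy is the family of time marginals of a probability measure $\pi$ on absolutely continuous curves, with $\int_0^1|\dot\mu|^2\dd t=\int\Kin\dd\pi$. If $(\mu_t)$ is a constant speed geodesic, this identity forces $\pi$ to be concentrated on constant speed geodesics. The convexity of $F^h$ follows.

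Let $\sigma$ and $V$ be as in \eqref{field}. Set $\Phi_\tau(x)\defeq x+\tau V(x)$ if this point is in $\XX$, and $\Phi_\tau(x)\defeq x$ otherwise. For all $\tau>0$ we have $\dist(x,\Phi_\tau(x))\le\tau\sigma(x)$ and $f^h\circ\Phi_\tau\le f^h$. Comparing $\mu$ with $(\Phi_\tau)_\#\mu$, by \eqref{field} and Fatou's lemma we get $|\partial F^h|^2(\mu)\ge\int\sigma^2\dd\mu$. We now integrate \eqref{calib}, with $a=p$, with respect to $\pi$, and obtain $\Theta^{F^h}_{\delta_{x_0},\delta_{x_1}}\ge p^2+M^2$. On the other hand, \eqref{edge} gives $|\partial F|(\delta_x)\le S$ for $x$ on the edge, so that the action induced by $F$ on the curve $t\mapsto\delta_{\gamma_p(t)}$ is at most $p^2+S^2$.
\end{proof}

\begin{thebibliography}{MTV23}

\bibitem[A+09]{Ahn}
H.-K. Ahn, H. Alt, T. Asano, S. W. Bae, P. Brass, O. Cheong, C. Knauer, H.-S. Na, C.-S. Shin and A. Wolff.
Constructing optimal highways.
\emph{Internat. J. Found. Comput. Sci.} 20 (2009).

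\bibitem[ABB21]{ABB}
L. Ambrosio, A. Baradat and Y. Brenier.
$\Gamma$-convergence for a class of action functionals induced by gradients of convex functions.
arXiv:2101.07545, 2021.

\bibitem[AB21]{AB}
L. Ambrosio and C. Brena.
Stability of a class of action functionals depending on convex functions.
arXiv:2106.10908, 2021.

\bibitem[AGS08]{AGS}
L. Ambrosio, N. Gigli and G. Savar\'e.
\emph{Gradient flows in metric spaces and in the space of probability measures}.
Second edition, Birkh\"auser, Basel, 2008.

\bibitem[Las26]{Las}
V. Laschos.
Splitting the squared distance: EVI gradient flows beyond one-sided curvature.
arXiv:2612.09936, 2026.

\bibitem[Lis07]{Lis}
S. Lisini.
Characterization of absolutely continuous curves in Wasserstein spaces.
\emph{Calc. Var. Partial Differential Equations} 28 (2007), 85--120.

\bibitem[MTV20]{MTV}
L. Monsaingeon, L. Tamanini and D. Vorotnikov.
The dynamical Schr\"odinger problem in abstract metric spaces.
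arXiv:2012.12005, 2020.

\bibitem[Mor77]{Mor}
J.-J. Moreau.
Evolution problem associated with a moving convex set in a Hilbert space.
\emph{J. Differential Equations} 26 (1977), 347--374.

\bibitem[MS26]{MS}
M. Muratori and G. Savar\'e.
Gradient flows and Evolution Variational Inequalities in metric spaces. II: Variational convergence.
arXiv:2612.15092, 2026.

\bibitem[Oht23]{Ohta}
S. Ohta.
How does the contraction property fail for convex functions on normed spaces?
arXiv:2311.15152, 2023.

\bibitem[OS12]{OS}
S. Ohta and K.-T. Sturm.
Non-contraction of heat flow on Minkowski spaces.
\emph{Arch. Ration. Mech. Anal.} 204 (2012), 917--944.

\end{thebibliography}
\end{document}
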